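\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.4cm]{geometry}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\rk}{\operatorname{rk}}

\newtheorem{assume}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title[The number of examples needed to learn a new class]{The number of examples needed to learn a new class with nonlinear feature maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how many examples are needed to add a new class to a trained classifier without forgetting the old classes. For any family of possible classes, the answer is governed by the probability that random points from the old classes fit inside one member of the family. For a polynomial kernel of even degree $m$ on Gaussian data in $\Real^d$, and a new class separable from all but a fraction $\eta$ of the old data, the answer has order $d^m/\min\{\log(1/\eta),d\}$. The upper bound holds for every degree and every smeared data distribution, with no margin or localisation assumption. For the lower bound, we prove that a nonnegative form of degree $m$ can vanish at a constant multiple of $d^{m-1}$ random points, which is the largest possible order.
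\end{abstract}

\maketitle

\section{Introduction}

Trained Artificial Intelligence systems are regularly asked to recognise a class which was absent from their training data, and to do so without losing what they already know. Data from the old, or \emph{legacy}, classes are plentiful, while examples of the new class are scarce. Classical theory takes no advantage of this asymmetry. If the new class is linearly separable in a feature space of dimension $N$, distribution-free learning with error $\delta$ takes of order $N/\delta$ examples~\cite{EHKV,Hanneke}. The general guarantees for learning from positive and unlabelled data also grow at least linearly with the Vapnik--Chervonenkis dimension~\cite{LMZ,MB}. For the polynomial kernel of degree $m$ on $\Real^d$, this dimension has order $d^m$.

Sutton, Gorban and Tyukin~\cite{SGT} asked which properties of the data allow this task to be solved from few examples. They also asked whether nonlinear feature maps strengthen the \emph{blessing of dimensionality} behind stochastic separation theorems~\cite{GT}. Their analysis, like those in~\cite{SGS,TGAZ}, concerns a classifier built from the empirical mean, and guarantees success when the new class is suitably concentrated in feature space. Necessary and sufficient conditions have recently been found for separating individual points~\cite{GGMT}. These results leave open how many examples the best algorithm needs in order to generalise to a whole class.

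In this work we answer that question. Let $V_n$ be the probability that $n$ random legacy points all lie in one of the possible new classes. Theorem~\ref{thm:char} shows that the largest $n$ with $V_n>\epsilon^n$ governs the number of examples needed when a fraction $\epsilon$ of the legacy data may be forgotten. This holds for every family of classes and every legacy distribution. Theorem~\ref{thm:volume} bounds this number, for any finite dimensional feature map, in terms of a single determinant.

Our main result, Theorem~\ref{thm:poly}, evaluates the number for polynomial kernels. Suppose we know only that the new class lies in a half-space or ball of the feature space containing at most a fraction $\eta$ of the legacy data. For even $m$, and for legacy data which are, for example, Gaussian or uniform in a ball, the optimal number of examples is
\begin{equation}\label{eq:law}
k\asymp\frac{1}{\delta}\cdot\frac{d^m}{\min\{\log(1/\eta),\,d\}}.
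\end{equation}
The upper bound holds for every degree and every smeared legacy distribution, as does the lower bound when $\log(1/\eta)\le cd$. Each example is therefore worth $\log(1/\eta)$ dimensions of the feature space, up to a ceiling. The ceiling is the dimension $d$ of the \emph{data}, and raising the degree of the kernel does not change its order.

The ceiling comes from a result in real algebraic geometry, Theorem~\ref{thm:zeros}: with high probability, $o(d^{m-1})$ random directions are exactly the zeros of a nonnegative form of even degree $m\ge4$. Sums of squares reach only $O(d^{m/2})$ random directions. The order $d^{m-1}$ is familiar as the capacity of higher order associative memories in which the stored patterns need only be \emph{close} to local optima~\cite{Newman}. Here they must be exact global optima. Exact certificates of this kind are used in super-resolution~\cite{CF}, and were constructed for random third order tensors, with polylogarithmic losses, in~\cite{KP}. We build ours as a martingale, which avoids such losses.

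Section~\ref{sec:problem} states the problem, and Section~\ref{sec:abstract} solves it in an abstract setting. Section~\ref{sec:geometry} relates the solution to the geometry of the feature space, and Section~\ref{sec:families} treats polynomial and Gaussian kernels. Section~\ref{sec:conclusion} discusses what remains open. Notation is collected in Appendix~\ref{sec:notation}.

\section{The few-shot learning problem}\label{sec:problem}

Let $Q$ be the distribution of the legacy data on $\Real^d$, and $P$ that of the new class. An existing classifier is extended by choosing a set $A\subset\Real^d$ on which its output is replaced by the new label. Prior knowledge about the new class is described by a nonempty family $\cC$ of Borel sets, such as the pre-images of certain balls in a feature space.

\begin{problem}[Few-shot learning]\label{prob}
Let $\epsilon,\delta\in(0,1)$. Find a possibly randomised algorithm which knows $Q$ and $\cC$, receives $k$ independent samples from $P$, and returns a set $A$ such that
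\[
\E\,P(\Real^d\setminus A)\le\delta\qquad\text{and}\qquad \E\,Q(A)\le\epsilon
\]
whenever $P(S)=1$ for some $S\in\cC$.
\end{problem}

We write $k(\epsilon,\delta)$ for the least $k$ for which such an algorithm exists. This is Problem~1 of~\cite{SGT}, with learning probability $1-\delta$ and retention probability $1-\epsilon$, posed uniformly over $\cC$. Nothing is assumed about how $P$ is distributed within $S$.

We assume that $\cC$ consists of the sections of a Borel set over a standard Borel parameter space, and we allow universally measurable algorithms. The sets $E_j$ constructed below are then analytic, and hence universally measurable~\cite[\S29]{Kechris}.

\section{Abstract theory of few-shot learning}\label{sec:abstract}

The examples are informative to the extent that legacy points would be unlikely to fit together as they do. The following definition measures this.

\begin{definition}[Coherence]
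A finite tuple of points is \emph{coherent} if it is contained in a member of $\cC$. Let $V_n$ be the probability that $n$ independent samples from $Q$ are coherent. The \emph{coherence dimension} is
\[
D(\epsilon)=\sup\big(\{0\}\cup\{n\ge1: V_n>\epsilon^n\}\big).
\]
\end{definition}

Probabilities of this type go back to Cover's study of linear classifiers~\cite{Cover}. The algorithm below is a measure-theoretic version of Littlestone's optimal online algorithm~\cite{Littlestone}, and is related to the shattering probabilities of~\cite{GHMS} and to the container method~\cite{BMS,ST}. The lower bound borrows the device of one heavy point from~\cite{EHKV}.

\begin{thm}[Characterisation of few-shot learning]\label{thm:char}
For every $Q$ and $\cC$,
\[
k(\epsilon,\delta)\le\frac{D(\epsilon)}{\delta}.
\]
Conversely, if $0<\theta\le\frac12$, $\delta<\theta/8$ and $D(32\epsilon^{1-\theta})\ge1/\theta$, then
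\[
k(\epsilon,\delta)\ge\frac{\theta^2}{64}\cdot\frac{D(32\epsilon^{1-\theta})}{\delta}.
\]
\end{thm}

\begin{proof}
Suppose that $D(\epsilon)<\infty$. Let $E_0$ be the set of coherent tuples, and define
\[
E_{j+1}=\big\{T: Q\{y:(T,y)\in E_j\}>\epsilon\big\}.
\]
By induction, each $E_j$ is closed under deleting entries of a tuple, and hence $E_{j+1}\subset E_j$. If the empty tuple belongs to $E_n$ with $n\ge1$, Fubini's theorem gives $V_n>\epsilon^n$. The rank $\rk T=\max\{j:T\in E_j\}$ of a coherent tuple therefore lies between $0$ and $D(\epsilon)$, and cannot increase when a point is appended.

For coherent $T$, put $A(T)=\{y:(T,y)\in E_{\rk T}\}$. Since $T\notin E_{\rk T+1}$, we have $Q(A(T))\le\epsilon$. Let $x_1,\dots,x_{k+1}$ be independent samples from $P$. The rank drops whenever $x_{j+1}\notin A(x_1,\dots,x_j)$, so this happens at most $D(\epsilon)$ times. The algorithm which picks $j\in\{0,\dots,k\}$ uniformly and returns $A(x_1,\dots,x_j)$ thus misses a fresh point with probability at most $D(\epsilon)/(k+1)$. Taking $k=\lfloor D(\epsilon)/\delta\rfloor$ proves the upper bound.

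For the lower bound, let $n\ge1/\theta$ satisfy $V_n>(32\epsilon^{1-\theta})^n$, which forces $4\epsilon<1$. Put $r=\lfloor\theta n\rfloor\ge\theta n/2$. Draw $(y_1,\dots,y_n)$ from $Q^n$ conditioned on being coherent. For $w\in(0,1]$, run a successful algorithm on
\[
P=(1-w)\delta_{y_1}+\frac{w}{n-1}\sum_{i=2}^n\delta_{y_i}.
\]
We generate the training sample by drawing indices independently of the $y_i$. Let $\cI$ consist of these indices and the index $1$, so that $\E|\cI|\le1+kw$.

Consider the event that $Q(A)\le4\epsilon$ and that at least $n-r$ of the points $y_i$, $i\notin\cI$, lie in $A$. Under the unconditioned law $Q^n$ these points are independent of $A$, given $\cI$. The event then has probability at most $2^n(4\epsilon)^{(1-\theta)n}\le V_n/4$, and so under the conditioned law it has probability at most $1/4$. By Markov's inequality, $Q(A)>4\epsilon$ also has probability at most $1/4$.

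With probability at least $1/2$, therefore, at least $r-(|\cI|-1)$ of the points $y_2,\dots,y_n$ lie outside $A$. It follows that
\[
\delta\ge\frac wn\Big(\frac r2-kw\Big).
\]
If $k\le r/4$, the choice $w=1$ gives $\delta\ge\theta/8$, which is excluded. Otherwise the choice $w=r/(4k)$ gives $\delta\ge r^2/(16kn)\ge\theta^2n/(64k)$.
\end{proof}

The argument $32\epsilon^{1-\theta}$ cannot be replaced by $L\epsilon$ for a constant $L>1$. To see this, let $Q$ be non-atomic, fix a set $S$ with $Q(S)=\epsilon$, and take $\cC=\{S\cup\{x\}:x\in\Real^d\}$. Accepting $S$ and the examples shows that $k(\epsilon,\delta)\le1/\delta$. On the other hand $V_n\ge\epsilon^{n-1}$, so $D(L\epsilon)\to\infty$ as $\epsilon\to0$.

\section{Geometric interpretation of the coherence dimension}\label{sec:geometry}

Let $\psi:\Real^d\to\Real^N\setminus\{0\}$ be any Borel feature map, and put $u=\psi/|\psi|$. In this section $\cC$ consists of the sets
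\[
H_w=\{x: w\cdot\psi(x)\ge0\}\quad\text{with}\quad Q(H_w)\le\eta .
\]
Affine half-spaces and balls are included by appending a constant and the squared norm to the features. We show that $D$ is small unless a rare part of the legacy data can be much flatter in feature space than an isotropic distribution.

\begin{definition}[Volume collapse]
For $0<\eta<1$, let
\[
\Delta(\eta)=\sup_R\Big[-\log\det\Big(N\int uu^{\top}dR\Big)\Big],
\]
where $R$ ranges over the probability measures with $R\le Q/\eta$.
\end{definition}

The matrix here has trace $N$, so $\Delta(\eta)\ge0$. The proof below integrates a logistic likelihood over its parameters, in the spirit of~\cite{CB}. It estimates the volume of the parameter set through the gradient of a convex function, a device used for the logarithmic Laplace transform in~\cite{Klartag}.

\begin{thm}[Volume bound]\label{thm:volume}
There is an absolute constant $C$ such that, whenever $0<C\eta\le\epsilon<1$,
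\[
D(\epsilon)\le\frac{C}{\log(\epsilon/\eta)}\Big(N\log\frac{2\log(1/\eta)}{\log(\epsilon/\eta)}+\Delta(\eta)\Big).
\]
\end{thm}

\begin{proof}
We may assume that $\Delta=\Delta(\eta)$ is finite. Put $p=\log(1/\eta)$ and $b=\frac16\log(\epsilon/\eta)$, and take $C$ large enough that $100\le b\le p/6$. Let $\sigma(s)=e^s/(1+e^s)$. For $v\in\Real^N$, write $s_v(x)=v\cdot u(x)-b$ and
\[
M(v)=\int\sigma(s_v)\,dQ,\qquad M'(v)=M(v)-\int\sigma(s_v)^2\,dQ .
\]
We work with the set of parameters
\[
G=\{v: M'(v)\ge\eta,\ M(v)\le2M'(v),\ M(v)\le\eta e^{2b}\}.
\]

\emph{Step 1: the volume of $G$.} Let $Z$ be the convex set of vectors $\int u\,dR$, where $0\le R\le Q/\eta$ and $R$ has mass at most one. If $g$ is a standard Gaussian vector in $\Real^N$, then
\[
\E\sup_{y\in Z}g\cdot y\le\sqrt{2p}+\frac1\eta\int\E\big(g\cdot u-\sqrt{2p}\big)_+\,dQ\le2\sqrt p .
\]
Urysohn's inequality, $\Vol(Z)^{1/N}\le(C/N)\,\E\sup_{y\in Z}g\cdot y$, gives $\Vol(Z)\le(C\sqrt p/N)^N$.

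Consider $\Psi(v)=\int\log(1+e^{s_v})\,dQ$. Its Hessian is positive definite because $\Delta<\infty$, so $\nabla\Psi$ is injective. Split $G$ into at most $4b$ sets $G_j$ on which $2^j\eta\le M'<2^{j+1}\eta$. On $G_j$ we have
\[
\nabla\Psi=\int\sigma(s_v)u\,dQ\in2^{j+2}\eta Z,\qquad
\nabla^2\Psi=M'(v)\int uu^{\top}dR_v,
\]
where $R_v=\sigma(s_v)(1-\sigma(s_v))Q/M'(v)\le Q/\eta$ is a probability measure. Hence $\det\nabla^2\Psi\ge(2^j\eta/N)^Ne^{-\Delta}$ on $G_j$. Changing variables gives $\Vol(G_j)\le(4N)^Ne^{\Delta}\Vol(Z)$, and so
\begin{equation}\label{eq:volG}
\Vol(G)\le4b\,(Cp)^{N/2}e^{\Delta}.
\end{equation}

\emph{Step 2: many parameters fit a coherent tuple.} Let $x_1,\dots,x_n\in H_w$, where $Q(H_w)\le\eta$. Choose $\lambda>0$ such that
\[
\int_{\Real^d\setminus H_w}e^{s_{\lambda w}}\,dQ=\eta e^b .
\]
This is possible because the integral is continuous in $\lambda$, is at least $(1-\eta)e^{-b}>\eta e^b$ at $\lambda=0$, and tends to zero as $\lambda\to\infty$. Put $v=\lambda w+\frac12\sqrt b\,g$.

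For all real $s$ and $a$ we have $\sigma(s+a)+\sigma(s-a)\ge\sigma(s)$, and $\sigma(s)\ge e^s/2$ when $s\le0$. By the symmetry of $g$, the event $M(v)\ge\eta e^b/4$ therefore has probability at least $1/2$. Since $\sigma(s)\le e^s$, and $s_{\lambda w}\le-b$ outside $H_w$, we also have
\[
\E M(v)\le2\eta e^{9b/8},\qquad \E\int\sigma(s_v)^2\,dQ\le2\eta e^{b/2}.
\]
By Markov's inequality, the three conditions
\[
M(v)\le\eta e^{2b},\qquad\int\sigma(s_v)^2\,dQ\le\frac{\eta e^b}{8},\qquad\sum_{i=1}^n|g\cdot u(x_i)|\le n\sqrt b
\]
fail with total probability at most $2e^{-7b/8}+16e^{-b/2}+b^{-1/2}<1/4$.

When all four events hold, $v\in G$. Moreover $s_{\lambda w}(x_i)\ge-b$, so $\prod_i\sigma(s_v(x_i))\ge(e^{-3b/2}/2)^n\ge e^{-2bn}$. The density of $v$ is at most $b^{-N/2}$, and hence
\begin{equation}\label{eq:evidence}
\int_G\prod_{i=1}^n\sigma(s_v(x_i))\,dv\ge\tfrac14b^{N/2}e^{-2bn}.
\end{equation}

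\emph{Step 3: averaging.} The integral of the left side of~\eqref{eq:evidence} against $Q^n$ is $\int_GM(v)^n\,dv\le\Vol(G)(\eta e^{2b})^n$. Using~\eqref{eq:volG} and $16b\le e^{b}$, we obtain
\[
V_n\le16b\,(Cp/b)^{N/2}e^{\Delta}(\eta e^{4b})^n\le(Cp/b)^{N/2}e^{\Delta-bn}\,\epsilon^n .
\]
Thus $V_n\le\epsilon^n$ as soon as $bn\ge\frac N2\log(Cp/b)+\Delta$.
\end{proof}

\section{Estimates for families of feature maps}\label{sec:families}

Let $\phi$ be the feature map of the polynomial kernel $(1+x\cdot y)^m$. Pre-images of closed half-spaces in its feature space are precisely the sets $\{f\ge0\}$ with $\deg f\le m$. We take $\cC$ to consist of all pre-images of closed half-spaces and closed balls whose $Q$-measure is at most $\eta$.

\begin{assume}[Smeared legacy data]\label{ass}
There are a nondegenerate Gaussian measure $\gamma$ and a constant $\kappa\ge0$ such that $Q\le e^{\kappa d}\gamma$.
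\end{assume}

The uniform distribution on a ball satisfies this with $\kappa=1$. The assumption therefore covers the distributions on a ball used in~\cite{SGT,TGAZ}, even when their densities exceed the uniform one by an exponentially large factor. We call $Q$ \emph{elliptical} if it is an invertible affine image of a rotation invariant distribution.

\begin{thm}[Few-shot learning with polynomial kernels]\label{thm:poly}
Suppose that Assumption~\ref{ass} holds. There are constants $c,C>0$, depending only on $m$ and $\kappa$, such that the following is true for $d\ge C$, $0<\epsilon\le c$, $0\le\eta\le\epsilon^2$ and $0<\delta<1/16$. Put
\[
k_*=\frac{d^m}{\delta\,\min\{\log(1/\eta),\,d\}} .
\]
\begin{enumerate}
\item[(i)] We have $k(\epsilon,\delta)\le Ck_*$.
\item[(ii)] If $\log(1/\eta)\le cd$, then $k(\epsilon,\delta)\ge ck_*$.
\item[(iii)] If $m$ is even and $Q$ is elliptical, then $k(\epsilon,\delta)\ge ck_*$ throughout the range of $\eta$, including $\eta=0$.
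\end{enumerate}
The lower bounds hold even if $\cC$ contains only the half-spaces.
\end{thm}

For $m=1$, the ratio $d/\log(1/\eta)$ is the scale on which the convex hull of $1/\eta$ Gaussian points is neighbourly when $1/\eta$ is much larger than $d$~\cite{DT}. The three parts are proved in the next three subsections.

\subsection{Volume collapse for polynomial kernels}\label{sec:upper}

In this subsection and the next we use affine coordinates in which $\gamma$ is standard. We rely on the entropy inequality
\[
\int F\,dR\le\KL(R\,\|\,\gamma)+\log\int e^F\,d\gamma .
\]
Let $I_j\ge0$ be the mean relative entropy, with respect to $N(0,1)$, of the law of $x_j$ given $x_1,\dots,x_{j-1}$ under $R$. The chain rule gives $\sum_jI_j=\KL(R\,\|\,\gamma)$. For $g\sim N(0,1)$ and any complex $a$ we have $\E\max\{1,|g-a|^{-1/2}\}\le2$. Applying the entropy inequality conditionally, we find that
\begin{equation}\label{eq:onedim}
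\E_R\log_+\frac1{|x_j-a(x_1,\dots,x_{j-1})|}\le2(I_j+1)
\end{equation}
for every measurable complex function $a$.

The point of the next lemma is that each variable occurs in only a fraction $O(1/d)$ of the monomials.

\begin{lemma}\label{lem:det}
There is a feature map $\psi$, with $N=\binom{d+m}{m}+1$, for which every member of $\cC$ has the form $H_w$ and $\Delta(\eta)\le CN\big(1+d^{-1}\log(1/\eta)\big)$.
\end{lemma}

\begin{proof}
The squared norm of $\phi$ is a polynomial of degree $2m$. Let $\chi$ be its component orthogonal in $L^2(\gamma)$ to the polynomials of degree at most $m$, scaled to have norm one. Put
\[
\psi(x)=\big((d^{-m/2}x^\alpha)_{|\alpha|\le m},\ d^{-m}\chi(x)\big).
\]
Every member of $\cC$ then has the form $H_w$. Expanding $\chi$ in Hermite polynomials and applying the Cauchy--Schwarz inequality gives $|\chi(x)|\le C(d+|x|^2)^m$. Hence $|\psi(x)|\le C(1+|x|^2/d)^m$.

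Let $R\le Q/\eta$ be a probability measure, and put $I=\log(1/\eta)+\kappa d$, so that $R\le e^I\gamma$. The entropy inequality with $F=|x|^2/4$ gives $\E_R|x|^2\le4I+2d$. Consequently $\E_R\log|\psi|\le C(1+I/d)$.

List the monomials in increasing lexicographic order, with $x_d$ most significant, and place $\chi$ last. Gram--Schmidt orthogonalisation and Jensen's inequality give
\begin{equation}\label{eq:gram}
\log\det\Big(N\int uu^\top dR\Big)=\sum_{l=1}^N\log\Big(N\,\E_R\frac{f_l^2}{|\psi|^2}\Big)\ge\sum_{l=1}^N\E_R\log(Nf_l^2)-CN\Big(1+\frac Id\Big),
\end{equation}
where $f_l$ is the $l$th feature minus a linear combination of the earlier ones.

If the $l$th feature is a monomial, then $f=d^{m/2}f_l$ has leading term $x^\alpha$. As a polynomial in $x_d$, it is the product of its leading coefficient and $\alpha_d$ factors $x_d-a(x_1,\dots,x_{d-1})$. We factorise the leading coefficient in the same way with respect to $x_{d-1}$, and continue. By~\eqref{eq:onedim},
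\[
\E_R\log|f|\ge-2\sum_j\alpha_j(I_j+1).
\]
By symmetry, $\sum_{|\alpha|\le m}\alpha_j\le mN/d$ for each $j$. Since $N\ge d^m/m!$, the monomials together contribute at least $-CN(1+I/d)$ to the last sum in~\eqref{eq:gram}.

For the final feature, $f=d^mf_N$ has degree $2m$ and norm at least one in $L^2(\gamma)$. The Carbery--Wright inequality~\cite{CW} states that such a polynomial satisfies $\gamma(|f|\le t)\le Ct^{1/(2m)}$. Thus $R(|f|\le e^{-s})\le Ce^{I-s/(2m)}$, and this feature contributes at least $-C(1+I+\log d)$. As $N\ge d$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}(i)]
Enlarge $\eta$ to $\eta'=\max\{\eta,\min\{\epsilon^2,e^{-d}\}\}$. This leaves $k_*$ unchanged, and $0<\sqrt{\eta'}\le\epsilon$. Theorem~\ref{thm:volume} and Lemma~\ref{lem:det} give
\[
D(\epsilon)\le D(\sqrt{\eta'})\le CN\Big(\frac1{\log(1/\eta')}+\frac1d\Big),
\]
and the result follows from Theorem~\ref{thm:char}.
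\end{proof}

\subsection{Moderately rare classes}

To show that many random legacy points are coherent, it is natural to sum the kernel over them. This can fail when $Q$ has clusters, so we replace one argument of the kernel by a vector of independent signs.

\begin{proof}[Proof of Theorem~\ref{thm:poly}(ii)]
For $z\sim Q$, let $\mu_j$ be a conditional median of the $j$th coordinate $z^{(j)}$ given the earlier coordinates. The signs $\xi_j(z)=\operatorname{sign}(z^{(j)}-\mu_j)$ are independent and uniform. Define
\[
\Gamma(z,x)=\sum_{j_1<\dots<j_m}\ \prod_{l=1}^m\xi_{j_l}(z)\,x_{j_l},\qquad S(z)=\sum_{j=1}^d\xi_j(z)z^{(j)} .
\]
By Assumption~\ref{ass}, the ball $B=\{|x|^2\le4(\kappa+2)d\}$ has $Q(B)\ge1-e^{-d}$.

Applying~\eqref{eq:onedim} with $R=Q$, and then Jensen's inequality, gives
\[
\E S=\sum_j\E|z^{(j)}-\mu_j|\ge\sum_je^{-2(I_j+1)}\ge de^{-2\kappa-2}.
\]
Also $\E S^2\le d\,\E|z|^2\le Cd^2$, so the Paley--Zygmund inequality shows that $S\ge cd$ with probability at least $c$. For $z\in B$, Newton's identities give $m!\,\Gamma(z,z)=S^m+O(d^{m-1})$, since $|S|\le Cd$ and the power sums of order $r\ge2$ are $O(d^{r/2})$. There are therefore constants $a,q>0$ such that, with probability at least $2q$, we have $z\in B$ and $\Gamma(z,z)\ge2ad^m$.

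For fixed $x\in B$, the variable $\Gamma(z,x)$ is a centred polynomial of degree $m$ in independent signs, with variance at most $Cd^m$. By Bonami's inequality~\cite{Bonami}, its $L^r$ norm is at most $Cr^{m/2}d^{m/2}$ for $r\ge2$. A sum of $n$ independent centred variables with $L^r$ norms at most $r^{m/2}$ exceeds $t$ in absolute value with probability at most $2\exp(-c\min\{t^2/n,t^{2/m}\})$; see~\cite{GSS}, or use Hoeffding's inequality when $m=1$. For independent $z_1,\dots,z_n\sim Q$, the polynomial $f=\sum_i\Gamma(z_i,\cdot)$ thus satisfies
\begin{equation}\label{eq:tail}
\Pr\big(|f(x)|\ge ad^m\big)\le2\exp\big(-c\min\{d^m/n,\,d\}\big),\qquad x\in B .
\end{equation}

Write $p=\log(1/\eta)$ and take $n=\lfloor c_1d^m/p\rfloor$ with $c_1$ small. If the constant $c$ in the theorem is small enough, then~\eqref{eq:tail} gives $\E\,Q(f\ge ad^m)\le3\eta^2\le q\eta/4$. The set $\{f\ge ad^m\}$ then belongs to $\cC$ except with probability $q/4$.

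Conditioning on $z_i$ and applying~\eqref{eq:tail} to the other summands shows that $z_i$ lies in this set with probability at least $q$. With probability at least $q/2$, the set therefore contains at least $n'=\lceil qn/2\rceil$ of the points. A union bound now yields $\binom{n}{n'}V_{n'}\ge q/4$, whence $V_{n'}>(q^2/24)^{n'}$. For small $c$ we have $n'\ge2$ and $32\sqrt\epsilon\le q^2/24$, and Theorem~\ref{thm:char} with $\theta=1/2$ completes the proof.
\end{proof}

\subsection{Perfectly separable classes}

It remains to show that further rarity does not help. The obstruction comes from classes of measure zero, namely the zero sets of nonnegative polynomials.

\begin{thm}[Random zeros of nonnegative forms]\label{thm:zeros}
Fix an even integer $m\ge4$, and let $z_1,\dots,z_n$ be independent and uniform on the unit sphere in $\Real^d$, where $d\to\infty$ and $n=o(d^{m-1})$. With probability tending to one, there is a nonnegative form of degree $m$ whose zeros on the sphere are exactly $\pm z_1,\dots,\pm z_n$.
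\end{thm}

The order is optimal. Each zero imposes $d$ linear conditions through the gradient, and for large $d$ the Alexander--Hirschowitz theorem~\cite{AH} shows that almost surely no nonzero form satisfies them all once $nd\ge\binom{d+m-1}{m}$.

Let $\nu$ be the uniform probability measure on the sphere, and let $\cH$ be the space of harmonic forms of degree $m$. In this subsection $N=\dim\cH\asymp d^m$, and $\cH$ carries the norm $\|f\|^2=N\int f^2\,d\nu$. Its reproducing kernel is $K_z(x)=P_m(z\cdot x)$, where $P_m$ is the Gegenbauer polynomial with
\[
P_m(1)=1,\qquad P_m'(1)=\frac{m(m+d-2)}{d-1},\qquad P_m(t)=t^m+O(1/d)\ \text{ on }[-1,1].
\]
We record the value and the tangential gradient $\nabla_Tf$ at a point $z$ of the sphere in a single vector,
\[
J_zf=f(z)\,z+P_m'(1)^{-1/2}\,\nabla_Tf(z)\in\Real^d .
\]
Differentiating the kernel shows that $J_zJ_z^*$ is the identity on $\Real^d$, and that $J_z^*z=K_z$. We will use the fact that, by polarisation, all derivatives of $f\in\cH$ on the unit ball have multilinear operator norm at most $C\|f\|_\infty$.

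\begin{lemma}\label{lem:jets}
Let $m\ge4$ and $f,Y\in\cH$, with $\|Y\|\le1$. Then $\int|J_zY|^2\,d\nu\le d/N$ and, for $r\ge2$ and $s>0$,
\begin{gather}
\|J_zY\|_{L^r(\nu)}\le(Cr/d)^{(m-1)/2},\qquad \nu(|J_zY|>s)\le Ce^{-cds^{2/3}},\label{eq:jettail}\\
\Var_\nu(J_zf\cdot J_zY)\le Cd^{-m}\|f\|_\infty^2 .\label{eq:jetvar}
\end{gather}
\end{lemma}

\begin{proof}
The first claim follows from $\int|\nabla_TY|^2\,d\nu=m(m+d-2)\int Y^2\,d\nu$. Next, $|J_zY|\asymp|\nabla Y(z)|$, and the components of $\nabla Y$ are harmonic of degree $m-1$. A spherical harmonic $h$ of degree $l$ satisfies $\|h\|_{L^r}\le(r-1)^{l/2}\|h\|_{L^2}$~\cite{Beckner}. Together with Minkowski's inequality, this gives the moment bound, and hence the tail bound $C\exp(-cds^{2/(m-1)})$. Since $|J_zY|\le1$ and $m\ge4$, we obtain~\eqref{eq:jettail}.

The function $J_zf\cdot J_zY$ is a combination of $fY$ and $W=\nabla f\cdot\nabla Y$ with bounded coefficients, and $\int(fY)^2\,d\nu\le\|f\|_\infty^2/N$. It remains to treat $W$. Let $F$ and $T$ be the symmetric coefficient tensors of $f$ and $Y$, so that $\|T\|_{\mathrm{HS}}\le C$. Let $g$ be a standard Gaussian vector in $\Real^d$. Harmonic forms in $g$ are pure Wiener chaoses, so the product formula~\cite[Theorem~2.7.10]{NP} expands $W(g)$ into chaoses of orders $2m-2l$, $1\le l\le m$. Their kernels are bounded multiples of the symmetrised $l$-fold contractions $F\otimes_lT$. The term $l=m$ is constant, and therefore
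\[
\Var W(g)\le C\sum_{l=1}^{m-1}\|F\otimes_lT\|_{\mathrm{HS}}^2 .
\]
For $1\le l\le m-1$, view $F$ as a $d^l\times d^{m-l}$ matrix. It consists of $d^{m-2}$ blocks of size $d\times d$, each of operator norm at most $C\|f\|_\infty$. Its operator norm is thus at most $Cd^{(m-2)/2}\|f\|_\infty$, and $\Var W(g)\le Cd^{m-2}\|f\|_\infty^2$. Finally $W$ is homogeneous of degree $2m-2$, so conditioning on $|g|$ gives $\Var W(g)\ge d^{2m-2}\Var_\nu W$.
\end{proof}

We seek $f\in\cH$ with $J_{z_i}f=z_i$ for all $i$, so that each $z_i$ is a critical point at height one, and with $f<1$ elsewhere. The sum $\sum_iK_{z_i}$ does this approximately. We add its terms one at a time, correcting each term so that the conditions hold exactly and the partial sums form a martingale.

\begin{proof}[Proof of Theorem~\ref{thm:zeros}]
Choose $\omega\to0$ with $\omega\ge d^{-1/4}$ and $n=o(\omega^3d^{m-1})$. We write $\E_t$ and $\Var_t$ for the mean and variance given $z_1,\dots,z_t$.

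\emph{Step 1: each new point imposes almost orthogonal conditions.} Let $\Pi_t$ be the orthogonal projection onto $\cH_t=\{f\in\cH:J_{z_i}f=0\text{ for }i\le t\}$, and put $M_t(z)=J_z\Pi_tJ_z^*$. The operator $\E\Pi_t$ commutes with rotations, which act irreducibly on $\cH$. It is therefore $\beta_t$ times the identity, where $\beta_t\ge1-nd/N=1-o(1)$. Define
\[
\rho_t(z)=\|M_t(z)-\beta_t\mathrm{Id}\|_{\mathrm{HS}} .
\]

Let $z\sim\nu$ be independent of $z_1,\dots,z_t$. Omitting one point $z_i$ increases $\Pi_t$ by a projection of rank at most $d$. If $(Y_l)$ is an orthonormal basis of its range, then $M_t(z)$ changes by a positive semidefinite matrix of trace $\sum_l|J_zY_l|^2$. By~\eqref{eq:jettail}, this trace has $L^r$ norm at most $C_rd^{2-m}$.

Twice this bound applies to each difference of the Doob martingale of $M_t(z)$ which starts from $z$ and reveals $z_1,\dots,z_t$ in turn. For $r\ge2$, Burkholder's inequality~\cite{Burkholder} bounds the $L^r$ norm of a sum of Hilbert space valued martingale differences by $C_r$ times the Euclidean norm of their $L^r$ norms. Since $m\ge4$, we obtain
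\begin{equation}\label{eq:rho}
\big(\E\rho_t(z)^r\big)^{1/r}\le C_r\sqrt n\,d^{2-m}\le C_rd^{-1/2}.
\end{equation}

\emph{Step 2: the martingale.} We define $f_t\in\cH$ recursively, starting from $f_0=0$. Let $\tau$ be the first $t\le n$ for which $\|f_t\|_\infty>2$ or $\|f_t\|^2>\omega^3d^{m-1}$, with $\tau=\infty$ if there is none. From time $\tau$ onwards we keep $f_t$ constant and put $U_t=0$. For $t<\min\{\tau,n\}$, let
\[
G_t=\{z:\rho_t(z)\le d^{-1/4},\ |J_zf_t|\le\omega\}.
\]
On $G_t$ the matrix $M_t(z)$ is within $o(1)$ of the identity. For $z\in G_t$ we define
\[
v_t(z)=M_t(z)^{-1}(z-J_zf_t-J_zh_t),\qquad U_t(z)=\Pi_tJ_z^*v_t(z)\in\cH_t,
\]
and we put $U_t(z)=0$ for $z\notin G_t$. Here $h_t\in\cH_t$ is chosen to satisfy $h_t=-\int U_t\,d\nu$.

Such an $h_t$ exists. Indeed, the first claim of Lemma~\ref{lem:jets} gives by duality $\|\int J_z^*v(z)\,d\nu\|\le\sqrt{d/N}\sup|v|$ for every vector field $v$. The equation for $h_t$ is therefore a fixed point equation for a contraction, and its solution has $\|h_t\|\le Cd^{-3/2}$. We set
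\[
f_{t+1}=f_t+h_t+U_t(z_{t+1}).
\]

By construction, $(f_t)$ is a martingale. Its increment at time $t$ lies in $\cH_t$, and so does not disturb the values and gradients at $z_1,\dots,z_t$. If $z_{t+1}\in G_t$, then $J_{z_{t+1}}f_{t+1}=z_{t+1}$. Uniformly on $G_t$ we have
\begin{equation}\label{eq:v}
v_t(z)=\beta_t^{-1}(z-J_zf_t)+O\big(\rho_t(z)+d^{-3/2}\big)=z+o(1).
\end{equation}
Also $\|K_z-\Pi_tK_z\|^2=1-z\cdot M_t(z)z=o(1)$. Since $\|\cdot\|_\infty\le\|\cdot\|$, it follows that, uniformly for $z\in G_t$ and $|x|=1$,
\begin{equation}\label{eq:spike}
U_t(z)(x)=(z\cdot x)^m+o(1).
\end{equation}

\emph{Step 3: a likely event.} Sums over $t$ below are restricted to $t<\min\{\tau,n\}$. For such $t$, the function $z\mapsto|J_zf_t|$ is $C$-Lipschitz and has mean at most $C\omega^{3/2}$. Concentration on the sphere gives $\nu(|J_zf_t|>\omega)\le Ce^{-c\sqrt d}$. Together with~\eqref{eq:rho}, this shows that $\Pr(t<\tau,\ z_{t+1}\notin G_t)$ decays faster than any power of $d$. It also shows that the quantity
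\[
e_t=\|\rho_t\|_{L^4(\nu)}^2+1-\nu(G_t)
\]
satisfies $\E[e_t;\,t<\tau]\le C/d$. Moreover $\E\|f_n\|^2\le Cn$, because the martingale has bounded increments. By the Markov and Doob inequalities and a union bound, the following all hold with probability tending to one:
\begin{enumerate}
\item[(a)] $z_{t+1}\in G_t$ for all $t<\min\{\tau,n\}$;
\item[(b)] $\sum_te_t\le n/(\omega d)$;
\item[(c)] $\|f_t\|^2\le\omega^3d^{m-1}$ for all $t\le n$;
\item[(d)] $|z_i\cdot z_j|\le d^{-1/4}$ for all $i\ne j$.
\end{enumerate}

\emph{Step 4: distant points contribute little.} Fix a small constant $\zeta>0$, and a $\zeta$-net of the sphere with at most $(3/\zeta)^d$ elements. Fix $L$ with $L\zeta>\log(3/\zeta)+1$, and let $a\in(0,\zeta)$ be a constant to be chosen in terms of $L$. The constants $c$ and $C$ do not depend on $\zeta$, $L$ or $a$.

For $x$ in the net, put $Y=\Pi_tK_x$ and $z=z_{t+1}$, and consider
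\[
X_t=U_t(z)(x)\,\mathbf 1\{|z\cdot x|\le a\}=\big(v_t(z)\cdot J_zY\big)\,\mathbf 1\{z\in G_t,\ |z\cdot x|\le a\}.
\]
To bound its variance, we compare $X_t$ with the constant $b_t=-\beta_t^{-1}\int J_zf_t\cdot J_zY\,d\nu$, which satisfies $b_t^2\le Cd^{1-m}$. Where the indicator equals one, \eqref{eq:v} gives
\[
|X_t-b_t|\le C|Y(z)|+C\,|J_zf_t\cdot J_zY+\beta_tb_t|+C\big(\rho_t(z)+d^{-3/2}\big)|J_zY| .
\]
The indicator vanishes with probability at most $1-\nu(G_t)+2e^{-da^2/2}$. Lemma~\ref{lem:jets} and the Cauchy--Schwarz inequality now yield $\Var_tX_t\le Cd^{-m}+Cd^{1-m}e_t$. On the event (b), therefore,
\begin{equation}\label{eq:variance}
\sum_t\Var_tX_t\le\frac{Cn}{\omega d^m}=o(1/d).
\end{equation}

Next, $|X_t|\le a$ by~\eqref{eq:spike}, and $|X_t|\le2|J_zY|$ by~\eqref{eq:v}. By~\eqref{eq:jettail}, the conditional tails of $X_t$ are at most $Ce^{-c_0ds^{2/3}}$ for some $c_0>0$, and $|\E_tX_t|\le Cd^{-3/2}$. Put $\lambda=Ld$, and choose $a$ so that $La^{1/3}\le c_0/2$. Then $\lambda|X_t|\le\frac12c_0d|X_t|^{2/3}$, so that $\E_te^{3\lambda|X_t|/2}\le C$. Using $e^y\le1+y+y^2e^{|y|}$, we obtain
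\[
\E_te^{\pm\lambda(X_t-\E_tX_t)}\le1+C\lambda^2\Var_tX_t+C\lambda^2\,\E_t\big[e^{\lambda|X_t|};\,|X_t|>1/\lambda\big].
\]
The event $|X_t|>1/\lambda$ has conditional probability at most $C\exp(-c_0L^{-2/3}d^{1/3})$. By H\"older's inequality, the last term decays faster than any power of $d$.

We apply the maximal inequality to the resulting exponential supermartingales, and use~\eqref{eq:variance}. The probability that (b) holds and some partial sum of the $X_t-\E_tX_t$ exceeds $\zeta$ in absolute value is then at most $\exp(-L\zeta d+o(d))$. By the choice of $L$, with probability tending to one there is no such excess at any point of the net. We work on this event and (a)--(d) from now on.

\emph{Step 5: the process does not stop.} By (d), any boundedly many of the $z_i$ satisfy $\sum_i(y\cdot z_i)^2\le(1+o(1))|y|^2$ for all $y\in\Real^d$. In particular, for $|x|=1$ the set $\cI(x)=\{i:|x\cdot z_i|>a\}$ has at most $2/a^2$ elements. The part of $U_t(z)(x)$ omitted from $X_t$ has exponentially small conditional mean. Step~4, (a) and~\eqref{eq:spike} therefore give
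\begin{equation}\label{eq:shape}
\Big|f_t(x)-\sum_{i\in\cI(x),\ i\le t}(x\cdot z_i)^m\Big|\le2\zeta
\end{equation}
for all $x$ in the net and all $t\le\min\{\tau,n\}$. Thus $|f_t|\le1+3\zeta$ on the net, and $\|f_t\|_\infty\le(1+3\zeta)/(1-C\zeta)<2$. In view of (c), this forces $\tau=\infty$. The form $f=f_n$ consequently has $f(z_i)=1$ and $\nabla_Tf(z_i)=0$ for every $i$.

\emph{Step 6: the points are the global maxima.} For $j\ne i$ we have $x\cdot z_j=(x-z_i)\cdot z_j+o(1)$. Hence~\eqref{eq:shape} and the bound on sums of squares in Step~5 imply
\begin{equation}\label{eq:two}
f(x)\le\max_j|x\cdot z_j|^{m-2}+C\zeta,\qquad |f(x)-(x\cdot z_i)^m|\le|x-z_i|^m+C\zeta
\end{equation}
on the net, for every $i$. All the functions involved are $C$-Lipschitz, so~\eqref{eq:two} holds on the whole sphere.

Let $x(s)$ be a unit speed great circle with $x(0)=z_i$, and put $R(s)=f(x(s))-\cos^ms$. Then $R(0)=R'(0)=0$ and $|R'''|\le C$. Evaluating the second bound in~\eqref{eq:two} at $s=\zeta^{1/3}$ gives $|R''(0)|\le C\zeta^{1/3}$. Hence
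\[
f(x(s))\le1-\big(\tfrac m2-C\zeta^{1/3}\big)s^2+Cs^3<1\qquad\text{for }0<s\le s_0,
\]
where $s_0>0$ depends only on $m$. Since $f$ is even, the same holds near $-z_i$. At angular distance at least $s_0$ from all the points $\pm z_i$, the first bound in~\eqref{eq:two} gives $f\le\cos^{m-2}s_0+C\zeta$. This is less than one if $\zeta$ is small enough in terms of $m$. The form $|x|^m-f(x)$ therefore has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}(iii)]
By (ii), we may assume that $\log(1/\eta)\ge cd$, so that $k_*\le Cd^{m-1}/\delta$. The family of half-spaces is preserved by affine changes of variable, so we may take $Q$ to be rotation invariant. If $g$ is a nonzero nonnegative polynomial of degree at most $m$, then $\{-g\ge0\}$ has measure zero and belongs to $\cC$.

When $m\ge4$, Theorem~\ref{thm:zeros} provides $c_m>0$ such that $V_n\ge1/2$ for all large $d$ and all $n\le c_md^{m-1}$. Otherwise there would be a sequence of counterexamples with $n=o(d^{m-1})$. When $m=2$, any $d$ points lie on a hyperplane, and squaring its equation gives $V_d=1$. In both cases $D(1/4)\ge cd^{m-1}$, and Theorem~\ref{thm:char} applies with $\theta=1/2$.
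\end{proof}

For half-spaces, the restriction to even $m$ in (iii) is necessary. If $Q$ is Gaussian and $\{f\ge0\}$ has measure zero, then $f\le0$ everywhere, and so $f$ has even degree. For odd $m\ge3$ and $\eta=0$, part (i) therefore applies with $m-1$ in place of $m$.

\subsection{Gaussian kernels}

The functions which are linear in the feature space of a Gaussian kernel are uniformly dense in $C_0(\Real^d)$. If $Q$ is non-atomic and $\eta>0$, approximating a sum of narrow bumps places any finite set inside a feature half-space of measure at most $\eta$. Thus $V_n=1$ for all $n$, and Theorem~\ref{thm:char} gives $k(\epsilon,\delta)=\infty$ for $\epsilon<2^{-10}$ and $\delta<1/16$. For this kernel, some further hypothesis, such as the localisation used in~\cite{SGT}, is indispensable.

\section{Conclusion}\label{sec:conclusion}

The number of examples needed to learn a new class without forgetting is governed by how often legacy points fit together by chance. For polynomial kernels this leads to the law~\eqref{eq:law}. The rarity of a class can take the place of examples, whatever the distribution within the class, until each example accounts for as many feature dimensions as there are data dimensions.

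These results concern information rather than computation. The algorithm of Theorem~\ref{thm:char} uses the legacy distribution itself, and we make no claim that it is efficient. The lower bound for $\log(1/\eta)\ge cd$ is proved only for even degrees and elliptical distributions. Extending it to all smeared distributions, and finding the sharp constant in Theorem~\ref{thm:zeros}, remain open.

\appendix

\section{Notation}\label{sec:notation}

\begin{itemize}
\item $x\cdot y$ and $|x|$ denote the Euclidean inner product and norm, and $\Vol$ denotes Lebesgue measure.
\item $\|\cdot\|_{\mathrm{HS}}$ is the Hilbert--Schmidt norm. A \emph{form} is a homogeneous polynomial, and $\|f\|_\infty$ is its maximum modulus on the unit sphere.
\item $R\le R'$ means that $R(S)\le R'(S)$ for all Borel sets $S$. We write $\delta_y$ for a point mass and $\KL$ for relative entropy.
\item $\E[X;\,E]$ is the expectation of $X$ times the indicator of the event $E$.
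\item $s_+=\max\{s,0\}$ and $\log_+s=(\log s)_+$. Logarithms are natural, and $\log(1/0)=\infty$.
\item $c$ and $C$ are positive constants which may change from line to line, and $a\asymp b$ means $ca\le b\le Ca$. They are absolute in Section~\ref{sec:geometry}, and depend only on $m$ and $\kappa$ in Section~\ref{sec:families}, unless a subscript indicates otherwise.
\end{itemize}

\end{document}
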